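\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dloc}{D_{\mathrm{loc}}}
\newcommand{\tg}{\widetilde{\vect{g}}}
\newtheorem{theorem}{Supplementary Theorem}
\newtheorem{lemma}{Supplementary Lemma}
\newtheorem{proposition}{Supplementary Proposition}
\newtheorem{corollary}{Supplementary Corollary}

\title{Signal-to-noise heterogeneity determines client dispersion\\ in federated Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
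\maketitle

\begin{abstract}
Federated clients that run Adam with persistent local states drift apart during each round. Luo et al.\ bounded this dispersion under bounded gradients and a nearly common preconditioner, with error terms of the same order as the leading term. We replace their bound by an asymptotically exact law that needs neither assumption and contains no optimizer state. The normalized expected dispersion equals the variance of the clients' coordinatewise signal-to-noise ratios plus an explicit sampling term. The error per coordinate is of order $1/\tau+\eta(E+\tau)$, where $\tau$ is the second-moment memory length, $\eta$ the learning rate and $E$ the number of local steps. A matching lower bound shows that no formula based on the current gradient means and variances has a smaller worst-case order. The law implies that an exact gradient correction can increase dispersion by an arbitrarily large factor. We also show that every expected convex measure of Dirichlet bin imbalance is monotone in the concentration parameter, whereas Adam dispersion can peak at an intermediate concentration.
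\end{abstract}

\noindent\textbf{Keywords:} federated learning, local Adam, client drift, signal-to-noise ratio, Dirichlet allocation

\section{Introduction}
In federated learning, clients take several optimizer steps from a broadcast model and a server averages their endpoints \cite{mcmahan}. The variance of these endpoints, called the dispersion, measures how strongly differences in client data reach the updates. It motivates control-variate corrections \cite{scaffold}. Many systems now run Adam \cite{adam} on the clients and never synchronize its moments \cite{diloco,luo}. Each client then normalizes by its own gradient history, and the relation between gradient disagreement and dispersion becomes nonlinear.

Luo et al.\ studied this relation for federated learning of partial differential equations \cite{luo}. They grouped solutions into bins, allocated each bin by a Dirichlet rule with concentration $\alpha$, and compared federated averaging (FedAvg) with a bin-based gradient correction, SB-CFO. Conditionally on the state at the start of a round, their Supplementary Theorem~2 bounds the dispersion $\Dloc$ by
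\begin{equation}\label{eq:luo}
\left|\sqrt{\E\Dloc}-\eta B_E\sqrt{\cH_{Da}}\right|\leq\eta A_E\sqrt{\cH_{Dm}}+\mathcal R.
\end{equation}
Here $\cH_{Da}$ and $\cH_{Dm}$ are the variances of client gradients and stored first moments under one common preconditioner, and $A_E,B_E$ are momentum weights. The theorem assumes that stochastic gradients are bounded by $M$ and that all client preconditioners lie within $\delta_D$ of the common one. The remainder $\mathcal R$ contains $\eta E\delta_DM$ and a noise term, both of first order in $\eta$. With their settings $E=5$ and $\beta_1=0.9$, the weights tend to $A_E\approx3.69$ and $B_E\approx1.31$. The lower bound is therefore vacuous whenever the stored moments have settled at the client gradients. Whether dispersion is monotone in $\alpha$ was left open.

Other analyses of local adaptive methods concentrate on convergence. Cheng and Glasgow bound the consensus error from above for homogeneous clients with clipping and synchronized moments \cite{cheng}. Convergence has also been studied under preconditioner drift \cite{liu} and for corrected gradients with persistent moments \cite{chen}. Belilovsky et al.\ bound the mean error of one Adam step taken from a shared state with Gaussian gradients \cite{belilovsky}. To our knowledge, no earlier result identifies the dispersion along an actual training trajectory with vanishing relative error.

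We prove such a result and show that its error has the optimal order. The interpretation of an Adam step as a signal-to-noise ratio is well established \cite{adam,balles,staib}. Our contribution is a sharp error bound for the resulting dispersion formula, with moving parameters, unsynchronized states and unbounded gradients. We then apply the formula to bin correction and to the dependence on $\alpha$.

\section{Results}
\subsection{Two gradient moments determine the dispersion}
Let $\vect a_k$ and $\vect s_k$ be the mean and coordinatewise root mean square of the corrected stochastic gradient of client $k$ at the broadcast model $\vect\theta_t\in\R^d$. With Adam offset $\epsilon\geq0$ and coordinatewise operations, define
\begin{equation}\label{eq:snr}
\vect\psi_k=\frac{\vect a_k}{\vect s_k+\epsilon},\qquad
\vect\nu_k=\frac{\sqrt{\vect s_k^2-\vect a_k^2}}{\vect s_k+\epsilon}.
\end{equation}
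We call $\vect\psi_k$ the signal-to-noise vector. For client weights $p_k$, write $\cH(\vect h)=\sum_kp_k\|\vect h_k-\sum_{k'}p_{k'}\vect h_{k'}\|^2$. In round $t\geq1$, the accuracy of the law depends on two dimensionless numbers,
\begin{equation}\label{eq:small}
\rho=\frac1\tau,\qquad \lambda=\frac{\eta L(E+\tau)}{S_*},\qquad\text{where}\quad
\tau=\frac{1-\beta_2^{(t+1)E}}{1-\beta_2}.
\end{equation}
Here $\eta$ bounds the learning rates $\eta_t$, $L$ is a Lipschitz constant for the two gradient moments, and $S_*$ is a lower bound on the entries of $\vect s_k+\epsilon$. Thus $\lambda$ measures the relative change of the gradient moments over one memory length and one round.

Let $\kappa$ bound the normalized fourth moments of the stochastic gradients (Methods). If $\lambda\leq1/32$, Supplementary Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:law}
\left|\frac{\E\Dloc}{\eta_t^2E^2}-\E\Lambda_t\right|\leq C\kappa^2d\,(\rho+\lambda),\qquad
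\Lambda_t=\cH(\vect\psi)+\chi_t\sum_kp_k(1-p_k)\|\vect\nu_k\|^2.
\end{equation}
The constant $C$ is absolute. In particular, it does not depend on $\epsilon$, $E$, the number of clients or the decay rates $\beta_1\leq\beta_2$. The coefficient $\chi_t\leq1/E$ is an explicit sum of squared momentum weights, with limit
\begin{equation}\label{eq:chi}
\chi_\infty=\frac1E-\frac{2\beta_1(1-\beta_1^E)}{E^2(1-\beta_1^2)}.
\end{equation}

Moment history, preconditioner variation and sampling noise are error terms in equation~\eqref{eq:luo}. In equation~\eqref{eq:law}, their leading contributions are evaluated. For bounded $\kappa$, the ratio of $\E\Dloc$ to $\eta_t^2E^2\E\Lambda_t$ tends to one as $\rho,\lambda\to0$, provided $\E\Lambda_t/d$ stays away from zero. For FedAvg and SB-CFO on finite datasets, Lipschitz per-example gradients imply both assumptions in Methods (Supplementary Lemma~\ref{lem:finite}).

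The expectation in equation~\eqref{eq:law} covers the whole training history. Supplementary Proposition~\ref{prop:round} gives a companion bound with explicit constants under the conditioning used in equation~\eqref{eq:luo}. It also dispenses with $M$, $\delta_D$ and the moment-history error.

\subsection{The remainder has the smallest possible order}
Both error terms are necessary. Take $\epsilon=S_*$ and any admissible $\beta_1,\beta_2,E,t,\eta$ and $L$. Supplementary Theorem~\ref{thm:lower} constructs two problems with $\kappa=13/4$ that have identical client gradient means and variances at the broadcast model. Their normalized dispersions differ by at least $c\,d(\rho+\lambda)$, for an absolute $c>0$. Any formula using these moments and the hyperparameters errs by half that amount on one of the problems.

The term $\rho$ reflects noise skewness, and $\lambda$ reflects gradients evaluated away from the broadcast model. For fixed $E$, the two balance at $\tau\asymp(\eta L/S_*)^{-1/2}$, where the error per coordinate has order $(\eta L/S_*)^{1/2}$.

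\subsection{Exact bin correction can increase dispersion}
Suppose the entries of $1/(\vect s_k+\epsilon)$ lie in $[D_-,D_+]$, and let $\vect g=\sum_kp_k\vect a_k$ be the pooled gradient. Supplementary Proposition~\ref{prop:transfer} gives
\begin{equation}\label{eq:transfer}
D_-\sqrt{\cH(\vect a)}-\frac{D_+-D_-}2\|\vect g\|\leq\sqrt{\cH(\vect\psi)}
\leq D_+\sqrt{\cH(\vect a)}+\frac{D_+-D_-}2\|\vect g\|.
\end{equation}
Preconditioner variation is now multiplied by $\|\vect g\|$ in place of the uniform bound $M$. Near a stationary point, gradient disagreement thus controls the systematic part of the dispersion from both sides.

Elsewhere the two can move in opposite directions. Equalizing gradient means leaves the noise levels unchanged, so it can separate signal-to-noise ratios that were equal. In the two-client example of Supplementary Corollary~\ref{cor:correction}, SB-CFO removes all gradient disagreement but raises the limiting value of $\Lambda_t$ from $0.011$ to $0.039$ at $E=5$ and $\beta_1=0.9$. The ratio of the true expected dispersions becomes arbitrarily large as $E$ grows and $\rho$ decreases.

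\subsection{Bin imbalance is monotone in concentration but dispersion is not}
Luo et al.\ proved monotonicity in $\alpha$ for the expected squared deviation of unnormalized count profiles. Optimization depends on the normalized histograms $\vect q_k$ and the random sample weights $p_k$. Before minimum-size repair, $\E\sum_kp_k\varphi(\vect q_k)$ is nonincreasing in $\alpha$ for every convex $\varphi$ and every sample size (Supplementary Proposition~\ref{prop:convex}). This covers histogram variance, between-bin gradient disagreement at a fixed model and transport distance to the pooled histogram.

No such law holds for Adam dispersion. Two bins can have different gradient magnitudes and equal signal-to-noise ratios. Pure clients then agree with each other, as do evenly mixed clients, while unevenly mixed clients disagree. In Supplementary Corollary~\ref{cor:peak}, the expected dispersion at $\alpha=1$ exceeds its values at a smaller and a larger concentration by any prescribed factor.

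\section{Discussion}
The closest single-machine results approximate Adam by an idealized preconditioner. Staib et al.\ bound the error of the second-moment estimate by order $\sqrt{1-\beta_2}+\eta/(1-\beta_2)$, up to logarithms, for bounded samples and steps \cite{staib}. Substituting such an estimate into the dispersion would leave an error of order $\sqrt\rho$. Our proof shows that this fluctuation cancels in expectation, although the broadcast model depends on the same noise. Dereich and Jentzen expand the mean Adam direction in $1-\beta_2$ at a frozen parameter \cite{dereich}. Dispersion additionally requires second moments across steps and clients along the trajectory. For $E=1$, equation~\eqref{eq:chi} gives the factor $(1-\beta_1)/(1+\beta_1)$ known from heuristic calculations of Adam's update size \cite{kosson,su}.

Client-specific normalization is known to bias the aggregated update \cite{wang,chen}, and correcting gradients before the moment updates removes this bias in the noiseless fixed-point setting \cite{chen}. Equation~\eqref{eq:law} shows that unequal noise levels can still separate the clients after correction. This concerns dispersion only, and does not conflict with the prediction gains reported for SB-CFO. It suggests reporting $\cH(\vect\psi)$ alongside gradient variance in benchmarks that use local Adam.

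The results have limits. The constant $C$ is not optimized, and we do not claim that the factor $\kappa^2$ is sharp. The theorem therefore gives no numerical certificate for the experiments of Luo et al., in which $\lambda$ need not be small. It uses independent client sampling and a Lipschitz root mean square, which equation~\eqref{eq:luo} does not require, and smoothness can fail for ReLU networks. The lower bound is a worst-case statement proved with $\epsilon=S_*$, so particular problems can have smaller errors. The allocation results do not cover minimum-size repair.

\section{Methods}
Products, quotients, powers, absolute values and inequalities between vectors are coordinatewise. The symbol $\|\cdot\|$ is the Euclidean norm, and $\|X\|_r=(\E\|X\|^r)^{1/r}$ for random $X$. Constants $C,c>0$ are absolute and may change between lines.

\subsection{Local Adam with persistent states}
There are $K$ clients with fixed weights $p_k$ summing to one. Round $t\geq0$ consists of the steps $\cJ_t=\{tE+1,\ldots,(t+1)E\}$. At step $j\in\cJ_t$, client $k$ draws a stochastic gradient at $\vect\vartheta_{k,j}$ and adds a correction $\vect r_k(\vect\theta_t)$, obtaining $\tg_{k,j}$. FedAvg has no correction. SB-CFO with fresh exact prototypes uses $\vect r_k(\vect\theta)=\sum_b(\pi_b-q_{kb})\vect\mu_b(\vect\theta)$, where $\pi_b$ and $q_{kb}$ are the pooled and client proportions of bin $b$, and $\vect\mu_b$ is its mean gradient \cite{luo}.

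Moments start at zero and are never reset or averaged. For $r=1,2$, put $w^{(r)}_{jl}=(1-\beta_r)\beta_r^{j-l}/(1-\beta_r^j)$ when $1\leq l\leq j$, and zero otherwise. These weights sum to one over $l$. Bias-corrected Adam is
\begin{equation}
\widehat{\vect m}_{k,j}=\sum_lw^{(1)}_{jl}\tg_{k,l},\qquad
\widehat{\vect v}_{k,j}=\sum_lw^{(2)}_{jl}\tg_{k,l}^2,\qquad
\vect u_{k,j}=\frac{\widehat{\vect m}_{k,j}}{\sqrt{\widehat{\vect v}_{k,j}}+\epsilon}.
\end{equation}
With $\overline{\vect u}_k=E^{-1}\sum_{j\in\cJ_t}\vect u_{k,j}$, the query points, aggregate and endpoint dispersion are
\begin{equation}
\vect\vartheta_{k,j}=\vect\theta_t-\eta_t\sum_{l\in\cJ_t,\,l<j}\vect u_{k,l},\quad
\vect\theta_{t+1}=\vect\theta_t-\eta_tE\sum_kp_k\overline{\vect u}_k,\quad
\Dloc=\eta_t^2E^2\cH(\overline{\vect u}).
\end{equation}
The initial model and the rates $0<\eta_t\leq\eta$ are deterministic. We take $0\leq\beta_1\leq\beta_2<1$, $\beta_2>0$ and $\epsilon\geq0$, with $0/0=0$ and $0^0=1$.

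For a fixed round $t\geq1$, set
\begin{equation}
n=(t+1)E,\qquad l_0=tE+1,\qquad
\overline w^{(r)}_l=\frac1E\sum_{j\in\cJ_t}w^{(r)}_{jl},\qquad
\chi_t=\sum_l\bigl(\overline w^{(1)}_l\bigr)^2.
\end{equation}
As $t\to\infty$, $\sum_lw^{(1)}_{jl}w^{(1)}_{j'l}$ approaches $\beta_1^{|j-j'|}(1-\beta_1)/(1+\beta_1)$. Averaging over $j,j'\in\cJ_t$ gives equation~\eqref{eq:chi}.

\subsection{Gradient assumptions}
Let $\cF_j$ be the history of all clients through step $j$.
\begin{itemize}
\item[(A1)] Given $\cF_{j-1}$, the vectors $\tg_{1,j},\ldots,\tg_{K,j}$ are independent. In every round $t$ and for $j\in\cJ_t$, the conditional mean and root mean square of $\tg_{k,j}$ are $\vect a_{k,j}=\vect a_k(\vect\vartheta_{k,j},\vect\theta_t)$ and $\vect s_{k,j}=\vect s_k(\vect\vartheta_{k,j},\vect\theta_t)$, for fixed functions $\vect a_k,\vect s_k$. Moreover, $\E[\tg_{k,j}^4\mid\cF_{j-1}]\leq\kappa\vect s_{k,j}^4$ with $\kappa\geq1$.
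\item[(A2)] On a set containing all visited arguments, $\vect s_k+\epsilon\geq S_*>0$ and
\[
\|\vect a_k(\vect\vartheta,\vect\theta)-\vect a_k(\vect\vartheta',\vect\theta')\|
+\|\vect s_k(\vect\vartheta,\vect\theta)-\vect s_k(\vect\vartheta',\vect\theta')\|
\leq L\bigl(\|\vect\vartheta-\vect\vartheta'\|+\|\vect\theta-\vect\theta'\|\bigr).
\]
\end{itemize}
The quantities in equation~\eqref{eq:snr} are evaluated at $(\vect\theta_t,\vect\theta_t)$, that is, at step $l_0$. The floor $S_*$ concerns population moments. No condition is placed on the realized Adam states.

\section*{Data availability}
This study is theoretical and uses no data.

\clearpage
\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Note 1. The assumptions for finite datasets}
\begin{lemma}[Minibatch gradients]\label{lem:finite}
Suppose client $k$ holds $N_k$ examples and independently draws a uniform minibatch of fixed size, without replacement, at each step. If every per-example gradient is $L_0$-Lipschitz and $\epsilon>0$, then FedAvg and SB-CFO satisfy (A1) and (A2) with $\kappa=\max_kN_k$, $L=4L_0$ and some $S_*\geq\epsilon$.
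\end{lemma}
\begin{proof}
Fix a coordinate. Let $z_i$ be the centred per-example gradients and $\mathcal B$ the minibatch. The sampling noise is $\xi=\sum_i(\ind_{i\in\mathcal B}/|\mathcal B|-1/N_k)z_i$. If $\sigma^2$ is its variance, Cauchy--Schwarz and the variance formula for sampling without replacement give
\[
\xi^2\leq\Bigl(\frac1{|\mathcal B|}-\frac1{N_k}\Bigr)\sum_iz_i^2=(N_k-1)\sigma^2.
\]
Hence $(a+\xi)^2\leq N_k(a^2+\sigma^2)=N_ks^2$, which proves (A1).

The correction is $2L_0$-Lipschitz because $\sum_b|\pi_b-q_{kb}|\leq2$. For a fixed minibatch, the corrected gradient therefore changes by at most $2L_0(\|\vect\vartheta-\vect\vartheta'\|+\|\vect\theta-\vect\theta'\|)$. Jensen's inequality transfers this bound to $\vect a_k$, and the reverse triangle inequality in $L^2$ transfers it to $\vect s_k$.
\end{proof}

\section*{Supplementary Note 2. Adam weights and weighted sums of squares}
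Write $\rho_j=w^{(2)}_{jj}=(\sum_{r=0}^{j-1}\beta_2^r)^{-1}$, so that $\rho_j\geq\rho_n=\rho$ for $j\leq n$. The memory window of step $j$ is $I_j=\{l:0\leq j-l<1/\rho_j\}$. It lies in $\{1,\ldots,j\}$ because $1/\rho_j\leq j$.

\begin{lemma}[Weight estimates]\label{lem:weights}
\emph{(a)} For nonincreasing $f$, $\sum_lw^{(1)}_{jl}f(l)\leq\sum_lw^{(2)}_{jl}f(l)$.

\emph{(b)} For every $j$, $\sum_{l\in I_j}w^{(2)}_{jl}\geq1/2$.

\emph{(c)} For $t\geq1$ and $j\in\cJ_t$, $\rho_j\leq2\rho$ and $w^{(2)}_{jl}\leq2\rho e^{1-\rho(j-l)}$. Also $\overline w^{(r)}_l\leq1/E$, so $\chi_t\leq1/E$.
\end{lemma}
\begin{proof}
(a) The ratio $w^{(1)}_{jl}/w^{(2)}_{jl}$ is nondecreasing in $l\leq j$. The difference of the weights thus changes sign at most once, from negative to positive, and sums to zero. Subtracting from $f$ its value at the crossing makes every summand nonpositive.

(b) Since $\beta_2\geq1-\rho_j$, the sum is at least $1-(1-\rho_j)^{|I_j|}\geq1-e^{-1}$.

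(c) The terms $\beta_2^r$ decrease and $j\geq n/2$, so $1/\rho_j\geq\tau/2$. Next, $\rho=1-\beta_2+\beta_2^n/\tau\leq1-\beta_2+1/n$. This gives $\beta_2^r\leq e^{-(1-\beta_2)r}\leq e^{1-\rho r}$ for $r\leq n$. Finally, $\sum_{j\in\cJ_t}w^{(r)}_{jl}\leq(1-\beta_r^E)/(1-\beta_r^{E+1})\leq1$.
\end{proof}

The first estimate below is a martingale form of Maurer's lower-tail inequality \cite{maurer}. The second controls Taylor remainders with only four moments.

\begin{lemma}[Weighted sums of squares]\label{lem:squares}
Let $(x_l)$ and $(x'_l)$ be adapted sequences whose conditional second moments given $\cF_{l-1}$ equal one and whose conditional fourth moments are at most $\kappa$. For finitely many deterministic $b_l\geq0$, put $V=\sum_lb_l(x_l^2-1)$. Let $h(v)=\min(v^2,|v|)$. For $r>0$ and every $i$,
\[
\Prob(V\leq-r)\leq\exp\Bigl(-\frac{r^2}{2\kappa\sum_lb_l^2}\Bigr),\qquad
\E[x_i'^2h(V)]\leq4\kappa\Bigl(b_i+\sum_lb_l^2\Bigr).
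\]
\end{lemma}
\begin{proof}
For $\mu\geq0$, the inequality $e^{-y}\leq1-y+y^2/2$ on $y\geq0$ gives $\E[e^{-\mu b_l(x_l^2-1)}\mid\cF_{l-1}]\leq e^{\kappa\mu^2b_l^2/2}$. Iteration and Chernoff's bound prove the first claim.

Split $V=V_-+b_i(x_i^2-1)+V_+$ into terms before, at and after $i$. Since $h$ increases with $|v|$ and $h(2v)\leq4h(v)$,
\[
h(V)\leq4(V_-+V_+)^2+4b_i|x_i^2-1|.
\]
Conditioning on $\cF_i$ and then on $\cF_{i-1}$ gives $\E[x_i'^2(V_-+V_+)^2]\leq\kappa\sum_lb_l^2$. Cauchy--Schwarz gives $\E[x_i'^2|x_i^2-1|]\leq\kappa$.
\end{proof}

\section*{Supplementary Note 3. Update size without bounded gradients}
For one client and coordinate, write $S_l=s_l+\epsilon$ and $\widetilde g_l=s_lx_l$, taking $x_l=1$ when $s_l=0$. By (A1), the sequence $(x_l)$ satisfies the hypotheses of Supplementary Lemma~\ref{lem:squares}. Define the event $G_j=\{\sum_{l\in I_j}w^{(2)}_{jl}x_l^2\geq1/4\}$. Supplementary Lemmas~\ref{lem:weights}(b) and \ref{lem:squares} give
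\begin{equation}\label{eq:window}
\Prob(G_j^c)\leq e^{-1/(32\kappa\rho_j)},\qquad
\sqrt{\widehat v_j}+\epsilon\geq\tfrac12\min_{l\in I_j}S_l\quad\text{on }G_j.
\end{equation}
The change of the gradient moments over one step is measured by the $\cF_l$-measurable vector
\[
\vect\delta_{k,l}=\bigl(|\vect a_{k,l+1}-\vect a_{k,l}|+|\vect s_{k,l+1}-\vect s_{k,l}|\bigr)/S_*.
\]

\begin{lemma}[Update envelope and path length]\label{lem:envelope}
Assume (A1), (A2) and $\lambda\leq1/32$. For every $k$ and $j\leq n$, there are nonnegative random vectors $\sA,\sB$ with $|\vect u_{k,j}|\leq\sA+\sB$ such that every coordinate of $\sA$ has $L^4$ norm at most $C\sqrt\kappa$, and $\|\sB\|_2\leq C\lambda\sqrt{\kappa d}$. Any set $I$ of at most $E+\tau$ consecutive steps before $n$ satisfies
\begin{equation}\label{eq:path}
\sum_{l\in I}\|\vect\delta_{k,l}\|_2\leq C\lambda\sqrt{\kappa d}.
\end{equation}
\end{lemma}
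\begin{proof}
Work first in one coordinate. Put $W_{ji}=\sum_{l\leq i}w^{(2)}_{jl}$ and $z_i=|\widetilde g_i|/(\sqrt{\widehat v_i}+\epsilon)\leq\rho_i^{-1/2}$. For $l\leq i\leq j$ we have $w^{(2)}_{jl}=W_{ji}w^{(2)}_{il}$, so $\widehat v_j\geq W_{ji}\widehat v_i$. With $c_{ji}=w^{(1)}_{ji}W_{ji}^{-1/2}$, Supplementary Lemma~\ref{lem:weights}(a) yields
\begin{equation}\label{eq:average}
|u_j|\leq\sum_{i\leq j}c_{ji}z_i,\qquad
\sum_{i\leq j}c_{ji}\leq\sum_{i\leq j}\frac{W_{ji}-W_{j,i-1}}{\sqrt{W_{ji}}}\leq2.
\end{equation}
In particular, $U=\max_{k,\,j\leq n}\|\vect u_{k,j}\|_2$ is finite.

Within a round, a query point moves by at most $\eta U$ per step in $L^2$. At a round boundary, the query point moves by at most $2E\eta U$ and the broadcast model by at most $E\eta U$. Any $m$ consecutive steps contain at most $m/E+1$ boundaries. By (A2), over these steps,
\begin{equation}\label{eq:pathU}
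\sum_l\|\vect\delta_{k,l}\|_2\leq4\eta LU(m+E)/S_*.
\end{equation}

Let $\vect\Omega_i=\sum_{l\in I_i,\,l<i}\vect\delta_{k,l}$. This vector is $\cF_{i-1}$-measurable and has at most $\tau$ summands, so $\|\vect\Omega_i\|_2\leq4\lambda U$. In each coordinate, $S_i\leq(1+\Omega_i)\min_{l\in I_i}S_l$. Equation~\eqref{eq:window} then gives
\[
z_i\leq\bigl(2|x_i|+\rho_i^{-1/2}\ind_{G_i^c}\bigr)+2|x_i|\Omega_i.
\]
Define $\sA$ and $\sB$ by inserting these two terms into equation~\eqref{eq:average}. The first term has $L^4$ norm at most $2\kappa^{1/4}+\rho_i^{-1/2}e^{-1/(128\kappa\rho_i)}\leq C\sqrt\kappa$. For the second, $\E[x_i^2\Omega_i^2]=\E\Omega_i^2$ in each coordinate, so $\|\sB\|_2\leq16\lambda U$. Hence $U\leq C\sqrt{\kappa d}+U/2$, and $U\leq C\sqrt{\kappa d}$. Substitution proves both claims.
\end{proof}

\section*{Supplementary Note 4. The dispersion law}
\begin{theorem}[Dispersion of stateful local Adam]\label{thm:law}
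Assume (A1), (A2), $t\geq1$ and $\lambda\leq1/32$. The mean local direction has the expansion
\begin{equation}\label{eq:endpoint}
\overline{\vect u}_k=\vect\psi_k+\sum_{l\leq n}\overline w^{(1)}_l\frac{\tg_{k,l}-\vect a_{k,l}}{\vect s_{k,l}+\epsilon}+\vect\zeta_k,\qquad
\E\|\vect\zeta_k\|^2\leq C\kappa^2d(\rho+\lambda).
\end{equation}
Moreover,
\begin{equation}\label{eq:lawS}
\left|\frac{\E\Dloc}{\eta_t^2E^2}-\E\Bigl[\cH(\vect\psi)+\chi_t\sum_kp_k(1-p_k)\|\vect\nu_k\|^2\Bigr]\right|\leq C\kappa^2d(\rho+\lambda).
\end{equation}
\end{theorem}
Equation~\eqref{eq:endpoint} alone would give an error of order $\sqrt{\rho+\lambda}$ in equation~\eqref{eq:lawS}. The linear rate comes from the cancellation in Step~4.

\begin{proof}
Fix a coordinate, clients $k,k'$ and steps $j,j'\in\cJ_t$, allowing equality in either pair. Unprimed symbols refer to $(k,j)$ and primed symbols to $(k',j')$. Put
\[
\psi_l=a_l/S_l,\qquad \gamma_l=s_l/S_l,\qquad y_l=\gamma_lx_l=\widetilde g_l/S_l,\qquad
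\vect\phi_l=(\psi_l,\gamma_l,\psi'_l,\gamma'_l)\in[-1,1]^4.
\]
The symbols $a,s,S,\psi,\gamma,\vect\phi$ without a time index denote values at $l_0$, so $\nu^2=\gamma^2-\psi^2$. Write $u,u'$ for the two Adam directions in this coordinate, and $\sA,\sB,\sA',\sB'$ for their envelopes. We shall estimate $\E[uu']$.

\medskip\noindent\emph{Step 1: one variable controls all drift.}
Let $\omega_l=1+\rho\max(l_0-l,0)$ and $\Omega=\sum_{l<n}\omega_l^{-2}(\delta_l+\delta'_l)$. Telescoping between $l$ and $l_0$ gives, for both clients and all $l\leq n$,
\begin{equation}\label{eq:drift}
|a_l-a|+|s_l-s|\leq S_*\omega_l^2\Omega,\qquad
\|\vect\phi_l-\vect\phi\|\leq2\omega_l^2\Omega.
\end{equation}
The second bound uses $\psi_l-\psi=[a_l-a+\psi_l(s-s_l)]/S$ and $\gamma_l-\gamma=\epsilon(s_l-s)/(SS_l)$.

Divide the steps before $l_0$ into blocks of length $\lceil\tau\rceil$, numbered $b=0,1,\ldots$ backwards. On block $b$ we have $\omega_l\geq1+b$. Applying equation~\eqref{eq:path} to each block and to the current round shows that the vector of all coordinates of $\Omega$ has $L^2$ norm at most $C\lambda\sqrt{\kappa d}$. Define the error allowance of the coordinate as
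\[
\cE=\kappa^2\rho+\kappa\|\Omega\|_2+\E\sB^2+\E\sB'^2.
\]
Cauchy--Schwarz over coordinates and Supplementary Lemma~\ref{lem:envelope} give
\begin{equation}\label{eq:budget}
\sum_{\text{coordinates}}\cE\leq C\kappa^2d(\rho+\lambda).
\end{equation}

\medskip\noindent\emph{Step 2: normalized moment sums.}
For $l\leq j$ we have $\omega_l\leq1+\rho(j-l)$. Parts (c) and (a) of Supplementary Lemma~\ref{lem:weights} therefore imply
\begin{equation}\label{eq:omega}
\max_lw^{(2)}_{jl}\omega_l^4\leq C\rho,\qquad
\sum_lw^{(1)}_{jl}\omega_l^4\leq\sum_lw^{(2)}_{jl}\omega_l^4\leq C.
\end{equation}
Define
\begin{align*}
X&=\sum_lw^{(1)}_{jl}x_l,& Y&=\sum_lw^{(1)}_{jl}\omega_l^2|x_l|,\\
V&=\sum_lw^{(2)}_{jl}(x_l^2-1),& \widetilde V&=\sum_lw^{(2)}_{jl}\omega_l^4(x_l^2-1),
\end{align*}
and $H=h(V)+h(\widetilde V)+h(V')+h(\widetilde V')$. Then $|X|\leq Y$ and $\|Y\|_4\leq C\kappa^{1/4}$. Jensen's inequality gives $Y^2\leq\sum_lw^{(1)}_{jl}\omega_l^4x_l^2$. By equation~\eqref{eq:omega}, Supplementary Lemma~\ref{lem:squares} and Cauchy--Schwarz,
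\begin{equation}\label{eq:remainder}
\E\bigl[(Y^2+Y'^2)(H+\Omega)\bigr]\leq C\kappa\rho+C\sqrt\kappa\|\Omega\|_2\leq C\cE.
\end{equation}

\medskip\noindent\emph{Step 3: linearization of the denominators.}
Let $G=G_j\cap G'_{j'}\cap\{\Omega\leq1/8\}$. Equation~\eqref{eq:window} and Markov's inequality give $\Prob(G^c)^{1/2}\leq C(\kappa\rho+\|\Omega\|_2)$. By the envelope and Cauchy--Schwarz,
\begin{equation}\label{eq:bad}
\E\bigl[(u^2+u'^2+Y^2+Y'^2)\ind_{G^c}\bigr]\leq C\kappa\,\Prob(G^c)^{1/2}+2\E\sB^2+2\E\sB'^2\leq C\cE.
\end{equation}

Now work on $G$. For $l\in I_j$ we have $\omega_l\leq2$, so equation~\eqref{eq:drift} gives $S_l\geq S/2$. Consequently $\sqrt{\widehat v_j}+\epsilon\geq S/4$. Also $1+V\geq1/4$, so $s\sqrt{1+V}+\epsilon\geq S/2$. Equation~\eqref{eq:drift} and the triangle inequality in a weighted Euclidean norm give
\[
|\widehat m_j-sX|\leq S\Omega Y,\qquad
\bigl|\sqrt{\widehat v_j}-s\sqrt{1+V}\bigr|\leq S\Omega(C+|\widetilde V|)^{1/2}.
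\]
Set
\[
u^\circ=\frac{sX}{s\sqrt{1+V}+\epsilon}=\gamma Xf_\gamma(V),\qquad
f_\gamma(v)=\frac1{1-\gamma+\gamma\sqrt{1+v}}.
\]
The preceding bounds show that $|u|+|u^\circ|\leq CY$ and
\begin{equation}\label{eq:frozen}
|u-u^\circ|\leq4\Omega Y+CY\min\{1,\Omega(C+|\widetilde V|)^{1/2}\}\leq CY(\Omega+H).
\end{equation}
The last inequality uses $H\geq1$ when $|\widetilde V|>1$.

On $v\geq-3/4$, the function $f_\gamma$ and its first two derivatives are bounded uniformly in $\gamma\in[0,1]$. Its value and derivative at zero are $1$ and $-\gamma/2$. The first-order Taylor remainder of $f_\gamma(V)f_{\gamma'}(V')$ is thus bounded both quadratically and linearly in $\max(|V|,|V'|)$, hence by $CH$. With
\[
Z=\gamma\gamma'XX'\Bigl(1-\frac{\gamma V}2-\frac{\gamma'V'}2\Bigr),
\]
we obtain $|uu'-Z|\leq CYY'(\Omega+H)$ on $G$. Everywhere, $|Z|\leq CYY'(1+H)$, because $|v|\leq1+h(v)$. Equations~\eqref{eq:remainder} and \eqref{eq:bad} now yield
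\begin{equation}\label{eq:Z}
\E|uu'-Z|\leq C\cE.
\end{equation}

\medskip\noindent\emph{Step 4: expectation of the linearized product.}
The coefficient vector $\vect\phi$ depends on past noise, so it must be moved back in time before conditioning. Consider the following factors at time $l$ and their means given $\cF_{l-1}$:
\[
y_l:\ \psi_l,\qquad y'_l:\ \psi'_l,\qquad
y_ly'_l:\ \psi_l\psi'_l+\ind_{k=k'}(\gamma_l^2-\psi_l^2),\qquad x_l^2-1:\ 0.
\]
Each mean is a polynomial in $\vect\phi_l$. The conditional second moments are at most $1,1,\kappa,\kappa$, respectively. Each product below has factors at distinct times, at most two of which are of the last two types. Successive conditioning bounds its $L^2$ norm by $\kappa$.

Write such a product as $\Xi T$, where $T$ is the latest factor, at time $l$, with conditional mean $f_T(\vect\phi_l)$. For a fixed polynomial $f$,
\begin{equation}\label{eq:peel}
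\bigl|\E[f(\vect\phi)\Xi T]-\E[f(\vect\phi)f_T(\vect\phi)\Xi]\bigr|\leq C\kappa\omega_l^2\|\Omega\|_2.
\end{equation}
Indeed, the two expectations are equal when $\vect\phi$ is replaced by the $\cF_{l-1}$-measurable $\vect\phi_l$. Each replacement is bounded by equation~\eqref{eq:drift} and Cauchy--Schwarz. Only finitely many polynomials occur, so $C$ is absolute.

Expand $XX'=\sum_{i,i'}w^{(1)}_{ji}w^{(1)}_{j'i'}x_ix'_{i'}$. Replacing $\gamma\gamma'x_ix'_{i'}$ by $y_iy'_{i'}$ changes its expectation by at most $C\kappa(\omega_i^2+\omega_{i'}^2)\|\Omega\|_2$. Apply equation~\eqref{eq:peel} once if $i=i'$ and twice otherwise, then sum using equation~\eqref{eq:omega}. This gives
\begin{equation}\label{eq:main}
\Bigl|\E[\gamma\gamma'XX']-\E\Bigl[\psi\psi'+\ind_{k=k'}\nu^2\sum_iw^{(1)}_{ji}w^{(1)}_{j'i}\Bigr]\Bigr|\leq C\cE.
\end{equation}

Next expand
\[
\E[\gamma^2\gamma'XX'V]=\sum_{i,i',l}w^{(1)}_{ji}w^{(1)}_{j'i'}w^{(2)}_{jl}\,\E\bigl[\gamma^2\gamma'x_ix'_{i'}(x_l^2-1)\bigr].
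\]
Terms with $l\in\{i,i'\}$ have total weight at most $4\rho$, and H\"older's inequality bounds each expectation in absolute value by $\kappa$. For the other terms, $\|x_ix'_{i'}(x_l^2-1)\|_2\leq\kappa$. Replace $\gamma\gamma'x_ix'_{i'}$ by $y_iy'_{i'}$ as before. Then apply equation~\eqref{eq:peel} until the factor $x_l^2-1$ is reached, whose conditional mean is zero. Each such expectation is therefore at most $C\kappa(\omega_i^2+\omega_{i'}^2+\omega_l^2)\|\Omega\|_2$ in absolute value. Summation gives $|\E[\gamma^2\gamma'XX'V]|\leq C\cE$. The term containing $V'$ is symmetric.

\medskip\noindent\emph{Step 5: summation.}
By equation~\eqref{eq:Z} and Step~4, equation~\eqref{eq:main} also holds with $\E[uu']$ in place of $\E[\gamma\gamma'XX']$. Sum over coordinates using equation~\eqref{eq:budget} and average over $j,j'$:
\[
\Bigl|\E\langle\overline{\vect u}_k,\overline{\vect u}_{k'}\rangle-\E\bigl[\langle\vect\psi_k,\vect\psi_{k'}\rangle+\ind_{k=k'}\chi_t\|\vect\nu_k\|^2\bigr]\Bigr|\leq C\kappa^2d(\rho+\lambda).
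\]
We have $\cH(\overline{\vect u})=\sum_{k,k'}(p_k\ind_{k=k'}-p_kp_{k'})\langle\overline{\vect u}_k,\overline{\vect u}_{k'}\rangle$, and these coefficients have absolute sum at most two. This proves equation~\eqref{eq:lawS}.

For equation~\eqref{eq:endpoint}, Step~3 gives $|u-\gamma X|\leq CY\min\{1,\Omega+H+|V|\}$ on $G$. Its square is at most $CY^2(\Omega+H)$, so equations~\eqref{eq:remainder} and \eqref{eq:bad} imply $\E(u-\gamma X)^2\leq C\cE$. Finally,
\[
\gamma X-\psi-\sum_lw^{(1)}_{jl}(y_l-\psi_l)=\sum_lw^{(1)}_{jl}\bigl[(\gamma-\gamma_l)x_l+\psi_l-\psi\bigr].
\]
The entries of $\vect\phi_l-\vect\phi$ are bounded, so Jensen's inequality and equation~\eqref{eq:drift} bound the square of this sum by $C\Omega\sum_lw^{(1)}_{jl}\omega_l^2(1+x_l^2)$. Its expectation is at most $C\cE$. Sum over coordinates and average over $j$.
\end{proof}

\section*{Supplementary Note 5. Optimality of the remainder}
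The first construction below uses skewed two-point noise, a device familiar from Adam counterexamples \cite{reddi,kim}.

\begin{theorem}[Lower bound for every two-moment formula]\label{thm:lower}
Fix $\beta_1,\beta_2$ as in Methods, integers $d,E,t\geq1$, a constant rate $\eta$, $L\geq0$ and $\epsilon=S_*>0$, with $\lambda\leq1/32$. There are two FedAvg problems, each with two equally weighted clients, that satisfy (A1) with $\kappa=13/4$ and (A2). They have the same deterministic values of $(\vect a_k,\vect s_k)_{k=1,2}$ at $\vect\theta_t$, and their values of $\E\Dloc/(\eta^2E^2)$ differ by at least $c\,d(\rho+\lambda)$.
\end{theorem}
\begin{proof}
Rescaling the losses reduces to $\epsilon=S_*=1$. Separable copies reduce to $d=1$, where $\cH(\overline u)=(\overline u_1-\overline u_2)^2/4$. It suffices to find one pair with gap $c\rho$ and, when $m=E+\tau\geq16$, another with gap $c\lambda$. Indeed, $m<16$ implies $\rho>\lambda$.

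\medskip\noindent\emph{Skewness.}
Use linear losses. Client 1 has gradient $1$, so $\overline u_1=1/2$. Client 2 receives independent gradients $x_l$ equal to $2$ with probability $1/5$ and $-1/2$ otherwise. Their mean, variance and fourth moment are $0$, $1$ and $13/4$. In the second problem, client 2 receives $-x_l$, which reverses $\overline u_2$. The gap is therefore $|\E\overline u_2|/2$.

The function $f(v)=1/(\sqrt v+1)$ has derivative at most $-1/36$ on $(0,4]$. Put $w=w^{(2)}_{jl}$ and $Q=\widehat v_j-wx_l^2$, which is independent of $x_l$. Then
\[
\E[x_lf(\widehat v_j)]=\tfrac25\,\E\bigl[f(Q+4w)-f(Q+w/4)\bigr]\leq-w/24.
\]
By Supplementary Lemma~\ref{lem:weights}(a),
\[
\sum_lw^{(1)}_{jl}w^{(2)}_{jl}\geq\sum_l\bigl(w^{(2)}_{jl}\bigr)^2=\rho_j\frac{1+\beta_2^j}{1+\beta_2}\geq\frac\rho2.
\]
Hence $\E\overline u_2\leq-\rho/48$, and the gap is at least $\rho/96$.

\medskip\noindent\emph{Drift.}
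Both clients are now noiseless. Client 1 has gradient $-3$ and moves right by $3\eta/4$ per step. For $y\in\{1/2,1\}$ and $0<b\leq1/8$, prescribe the gradient of client 2 at step $l\leq n$ to be $-(y+\Delta_l)$, where
\[
\Delta_l=b\eta L\min\{|l-l_0|,m\}\leq b\lambda\leq1/256.
\]
Its steps then have lengths between $\eta/4$ and $0.51\eta$. It is the slower client, so aggregation also moves it to the right. Its successive query points therefore increase by at least $\eta/4$. Interpolate the prescribed gradients linearly between these points and extend them by constants. This defines a negative gradient function with Lipschitz constant at most $4bL\leq L/2$. It generates the prescribed trajectory and satisfies (A2). Since $\Delta_{l_0}=0$, its value at $\theta_t$ is $-y$. In the comparison problem, client 2 has constant gradient $-y$.

Put $\psi=y/(y+1)$ and $\Delta^{(r)}=\sum_l\overline w^{(r)}_l\Delta_l$. We have $|\widehat m_j|=y+\sum_lw^{(1)}_{jl}\Delta_l$ and $\sqrt{\widehat v_j}=y+\sum_lw^{(2)}_{jl}\Delta_l+O(b^2\lambda^2)$. Thus
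\begin{equation}\label{eq:taylor}
|\overline u_2|-\psi=\frac{\Delta^{(1)}-\psi\Delta^{(2)}}{y+1}+O(b^2\lambda^2),
\end{equation}
with an absolute implied constant. The quantities $\Delta^{(r)}$ do not depend on $y$, and $\psi\in\{1/3,1/2\}$. For one choice of $y$, the numerator therefore has absolute value at least $\Delta^{(2)}/12$.

By Supplementary Lemma~\ref{lem:weights}(c), $\overline w^{(2)}_l\leq\min(2\rho,1/E)\leq4/m$. At most $m/16+1\leq m/8$ indices satisfy $|l-l_0|<m/32$, and they carry weight at most $1/2$. Hence $\Delta^{(2)}\geq b\lambda/64$. For a sufficiently small absolute $b$, equation~\eqref{eq:taylor} gives $\bigl||\overline u_2|-\psi\bigr|\geq c\lambda$. The dispersion gap is
\[
\tfrac14\bigl||\overline u_2|-\psi\bigr|\,\bigl(\tfrac32-|\overline u_2|-\psi\bigr)\geq c\lambda/10.\qedhere
\]
\end{proof}

\section*{Supplementary Note 6. A bound conditional on the current states}
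This note does not use (A1), (A2) or a step-size restriction. It keeps only the smoothness and noise conditions, (i) and (iii), of Supplementary Theorem~2 in ref.~\cite{luo}. Each client loss has an $L_F$-Lipschitz gradient, and its sampling noise has conditional mean zero and conditional mean squared norm at most $\sigma_k^2$. Put $\sigma_p^2=\sum_kp_k\sigma_k^2$.

Take $\epsilon>0$. The superscript $\mathrm{fr}$ denotes the run that starts round $t$ from the actual moments and feeds the constant corrected gradient $\vect a_{k,l_0}$ to client $k$. This run is known at the start of the round. Let $D^{\mathrm{fr}}$ be the largest entry of $1/(\sqrt{\widehat{\vect v}^{\mathrm{fr}}_{k,j}}+\epsilon)$ over $k$ and $j\in\cJ_t$, and let $\Gamma^2=\max_{j\in\cJ_t}\sum_{l\leq j}(w^{(1)}_{jl})^2/w^{(2)}_{jl}$.

\begin{proposition}[Conditional dispersion]\label{prop:round}
For $t\geq1$,
\[
\left|\frac{\sqrt{\E[\Dloc\mid\cF_{tE}]}}{\eta_tE}-\sqrt{\cH(\overline{\vect u}^{\mathrm{fr}})}\right|
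\leq2\Gamma D^{\mathrm{fr}}\sqrt{2\rho E}\,\bigl(\sigma_p+L_F\eta_t(E-1)\Gamma\sqrt d\bigr).
\]
\end{proposition}
\begin{proof}
Condition on $\cF_{tE}$. Cauchy--Schwarz gives $|\vect u_{k,j}|\leq\Gamma$ in this round. Thus $\vect e_l=\tg_{k,l}-\vect a_{k,l_0}$ satisfies $\|\vect e_l\|_2\leq\sigma_k+L_F\eta_t(E-1)\Gamma\sqrt d$ for $l\in\cJ_t$. Put $\vect z=(\sum_{l\in\cJ_t}w^{(2)}_{jl}\vect e_l^2)^{1/2}$, where the weights sum to at most $2\rho E$. At step $j$,
\[
\vect u-\vect u^{\mathrm{fr}}=\frac{\widehat{\vect m}-\widehat{\vect m}^{\mathrm{fr}}-\vect u\bigl(\sqrt{\widehat{\vect v}}-\sqrt{\widehat{\vect v}^{\mathrm{fr}}}\bigr)}{\sqrt{\widehat{\vect v}^{\mathrm{fr}}}+\epsilon}.
\]
Cauchy--Schwarz gives $|\widehat{\vect m}-\widehat{\vect m}^{\mathrm{fr}}|\leq\Gamma\vect z$, and the triangle inequality bounds the difference of square roots by $\vect z$. Hence $|\vect u-\vect u^{\mathrm{fr}}|\leq2\Gamma D^{\mathrm{fr}}\vect z$. Average over $j$ and use that $\sqrt{\E\cH(\vect h)}$ is a seminorm bounded by $(\sum_kp_k\E\|\vect h_k\|^2)^{1/2}$.
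\end{proof}
The error vanishes for noiseless linear losses, whatever the heterogeneity and the stored states. Its noise and path coefficients can, however, exceed those in equation~\eqref{eq:luo}.

\section*{Supplementary Note 7. Gradient disagreement and bin correction}
\begin{proposition}[Comparison with gradient variance]\label{prop:transfer}
If all entries of $\vect D_k=1/(\vect s_k+\epsilon)$ lie in $[D_-,D_+]$, then equation~\eqref{eq:transfer} holds.
\end{proposition}
\begin{proof}
Use the inner product $\langle\vect h,\vect h'\rangle_p=\sum_kp_k\langle\vect h_k,\vect h'_k\rangle$, in which centring is an orthogonal projection. Write $\vect\psi_k=\vect h_k+\vect D_k\vect g$ with $\vect h_k=\vect D_k(\vect a_k-\vect g)$. Then $\sqrt{\cH(\vect h)}\leq D_+\sqrt{\cH(\vect a)}$. Since $\vect a-\vect g$ is centred,
\[
D_-\cH(\vect a)\leq\langle\vect h,\vect a-\vect g\rangle_p\leq\sqrt{\cH(\vect h)\cH(\vect a)}.
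\]
Subtracting the common vector $(D_++D_-)\vect g/2$ shows that $(\vect D_k\vect g)_k$ has centred norm at most $(D_+-D_-)\|\vect g\|/2$. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}[Exact correction can increase dispersion]\label{cor:correction}
Let two clients each hold one bin of two examples with scalar linear losses. Their per-example gradients are $\{0,2\}$ and $\{0,6\}$. Use batch size one and $\epsilon=0$. SB-CFO reduces $\cH(\vect a)$ from $1$ to $0$. Nevertheless, the ratio of its expected dispersion to that of FedAvg tends to infinity as $E\to\infty$ and $\rho\to0$.
\end{corollary}
\begin{proof}
Both algorithms satisfy the assumptions with $\kappa=2$, $L=0$ and $S_*=1$. Under FedAvg, $\psi_k=\nu_k=1/\sqrt2$, so $\Lambda_t=\chi_t/4\leq1/(4E)$. The corrections are $1$ and $-1$. They give $a_1=a_2=2$, $s_1^2=5$ and $s_2^2=13$, so
\[
\Lambda_t=\bigl(5^{-1/2}-13^{-1/2}\bigr)^2+\tfrac{29}{130}\chi_t>0.028.
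\]
Apply Supplementary Theorem~\ref{thm:law} to each algorithm.
\end{proof}
The numerical values in Results use $\chi_\infty\approx0.0448$.

\section*{Supplementary Note 8. Dependence on the Dirichlet concentration}
Let $K\geq2$. Independently for each bin $b$, draw $(R_{kb})_k$ from the symmetric Dirichlet law with parameter $\alpha$. Allocate the $N_b$ members multinomially, giving counts $m_{kb}$. Put $N=\sum_bN_b$, $N_k=\sum_bm_{kb}$, $p_k=N_k/N$ and $q_{kb}=m_{kb}/N_k$. Empty clients have weight zero and are omitted. Convex ordering of Dirichlet laws is known \cite{letac}. We recall the density-crossing argument \cite{karlin} and apply it to normalized histograms.

\begin{proposition}[Monotonicity of normalized imbalance]\label{prop:convex}
For every real convex function $\varphi$ on the probability simplex, $\E\sum_kp_k\varphi(\vect q_k)$ is nonincreasing in $\alpha$.
\end{proposition}
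\begin{proof}
On the nonnegative orthant, define $\Phi(\vect m)=(\sum_bm_b)\,\varphi(\vect m/\sum_bm_b)$, with $\Phi(\vect 0)=0$. This function is positively homogeneous and subadditive, hence convex. By symmetry, the expectation equals $(K/N)\E\Phi((m_{1b})_b)$. The counts $m_{1b}$ are independent, so it suffices to increase $\alpha$ in one bin while the other counts are fixed.

For a convex sequence $f$, the polynomial $P(r)=\E f(\mathrm{Binomial}(N_b,r))$ is convex, because its second derivative is a nonnegative combination of second differences of $f$. The variable $R_{1b}$ has law $\mathrm{Beta}(\alpha,(K-1)\alpha)$, with mean $1/K$ and density $\varrho_\alpha$. For $\alpha'>\alpha$, the ratio $\varrho_{\alpha'}/\varrho_\alpha$ is proportional to $[r(1-r)^{K-1}]^{\alpha'-\alpha}$. It therefore exceeds one exactly on an interval $(r_1,r_2)$. Let $\ell$ be the affine function agreeing with $P$ at $r_1$ and $r_2$. Then $(P-\ell)(\varrho_{\alpha'}-\varrho_\alpha)\leq0$ throughout $(0,1)$. Equal masses and means give $\int\ell(\varrho_{\alpha'}-\varrho_\alpha)=0$, so $\int P\varrho_{\alpha'}\leq\int P\varrho_\alpha$.
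\end{proof}

\begin{corollary}[Dispersion can peak at an intermediate concentration]\label{cor:peak}
Take two clients and two bins of size $N/2$, with scalar linear losses whose gradients are $1$ in the first bin and $3$ in the second. Run FedAvg with batch size one and $\epsilon=0$. Then $\E\cH(\vect a)$ is nonincreasing in $\alpha$. For every $M>1$, however, there are $\alpha_-<1<\alpha_+$ with the following property. For all sufficiently large $N$ and $E$ and sufficiently small $\rho$, the value of $\E\Dloc$ at $\alpha=1$ exceeds $M$ times its values at $\alpha_-$ and $\alpha_+$. Expectations here include the allocation.
\end{corollary}
\begin{proof}
A client with second-bin proportion $q$ has $a=1+2q$, and the pooled gradient is $2$. The first claim follows from Supplementary Proposition~\ref{prop:convex}.

The same client has $\psi(q)=(1+2q)/\sqrt{1+8q}$. This equals one at $q\in\{0,1\}$ and is smaller in between. Let $(r_1,r_2)\in[0,1]^2$ be the fractions of the two bins held by client 1. Then $\cH(\vect\psi)=p_1p_2(\psi_1-\psi_2)^2$ is a continuous function $\Psi(r_1,r_2)$, taken as zero when a client is empty. It vanishes at the four corners and at the centre, and is positive at $(1/2,0)$.

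Put $J(\alpha)=\E\Psi(R_{11},R_{12})$. Then $J(1)>0$. The allocation concentrates on the corners as $\alpha\to0$ and on the centre as $\alpha\to\infty$, so $J$ tends to zero at both ends. Choose $\alpha_\pm$ with $J(\alpha_\pm)<J(1)/(2M)$. At each of the three concentrations, the law of large numbers and bounded convergence give $\E\cH(\vect\psi)\to J(\alpha)$ as $N\to\infty$. Every partition satisfies the assumptions with $\kappa=9$, $L=0$ and $S_*=1$. Supplementary Theorem~\ref{thm:law}, applied conditionally on the partition, gives
\[
\left|\frac{\E\Dloc}{\eta_t^2E^2}-\E\cH(\vect\psi)\right|\leq\frac1E+C\rho,
\]
which proves the second claim.
\end{proof}
In both corollaries, a fixed horizon involves finitely many gradient sequences, and the directions are continuous in $\epsilon$ at zero for each of them. Every strict comparison therefore persists for sufficiently small $\epsilon>0$.

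\end{document}
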